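# THREE THEOREMS ON MONOTONE OPERATORS WITH SMALL CIRCULATION

Claude

*Autonomous unpublished manuscript*

Kachurovskii [1, Theorem 3] obtained an equivalent uniformly convex norm on a Banach space from a uniformly monotone operator that is the gradient of a sufficiently regular functional. Borwein, Guirao, Hájek and Vanderwerff [2] need only a lower semicontinuous uniformly convex functional whose domain has an interior point. Grelier and Raja [3] treat convex sets and uniform convexity at a single scale. In all these results the functional is given. Here its existence is replaced by a bound on the sums of the operator around triangles, conditions (1) and (2) below.

We prove three theorems. The first constructs a convex functional from any bounded monotone operator that satisfies this bound. The second extends Kachurovskii's theorem to all uniformly monotone operators on an open convex set that satisfy the bound, with no assumption on continuity or on the modulus. It also gives the corresponding results for strict and for locally uniform convexity. The third shows that condition (2) is necessary for each of these conclusions.

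**1.** Let $E$ be a real Banach space, $U\subset E$ a convex set, and $F:U\to E^*$. Write $(x,z)$ for the value of $z\in E^*$ at $x$, and put

$$m(x,y)=(x-y,Fx-Fy),$$
$$c(x,y,z)=(y-x,Fx)+(z-y,Fy)+(x-z,Fz),$$
$$s(x,y,z)=m(x,y)+m(y,z)+m(z,x)=-c(x,y,z)-c(x,z,y).$$

A subscript will indicate the operator when necessary. Monotonicity means $m\ge0$, and we call $c$ the circulation. Throughout, $\omega:[0,\infty)\to[0,\infty)$ is continuous, concave and nondecreasing. Our conditions are

$$c(x,y,z)\le\omega\big(s(x,y,z)\big)\qquad\forall x,y,z\in U,\tag{1}$$
$$\liminf_{t\to0+}\omega(t)/\sqrt t=0.\tag{2}$$

Subgradient selections of convex functionals satisfy them with $\omega=0$, as do all 3-cyclically monotone operators, which are defined by $c\le0$. The angle-bounded operators of Brezis and Browder [4] are the monotone operators with $(y-z,Fx-Fy)\le\sigma\,m(x,z)$ for a constant $\sigma\ge0$. They satisfy the conditions with $\omega(t)=\sigma t$, since $c(x,y,z)=(y-z,Fx-Fy)-m(x,z)$.

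All random vectors below take finitely many values.

**Theorem 1.** *Let $F$ be monotone, let $|(x-y,Fz)|\le A$ for all $x,y,z\in U$, and let (1), (2) hold. Then there are a convex functional $f:U\to[0,1]$ and numbers $\psi(\delta)>0$, depending only on $\delta>0$, $A$ and $\omega$, such that for every random vector $X$ in $U$ with mean $x$,*

$$\mathbb E\,m\Big(\frac{X+x}2,\,x\Big)\ge\delta\quad\Longrightarrow\quad\mathbb Ef(X)-f(x)\ge\psi(\delta).\tag{3}$$

The proof uses Ramsey's theorem to make certain quantities depend only on relative order. This device appears in [5], in a form close to ours in [6], and together with increasing homeomorphisms in the recent work [7] on Markov type. Constructing functionals from trees and martingales goes back to Enflo [8] and Pisier [9]; see also [3].

**Proof.** The main point is the following assertion. *For every $\delta>0$ there is $N=N(\delta,A,\omega)$ such that no points $x_1,\dots,x_N\in U$ satisfy*

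$$(x_j-x_b,Fx_b)\ge\delta\qquad\text{for all }j>b.\tag{4}$$

Suppose instead that, for every $N$, such points exist for some operator with the given $A$ and $\omega$.

*Step 1.* Let $\Sigma\subset\mathbb R^N$ be the simplex of probability vectors, with vertices $e_b$. Put

$$T_b(a)=\sum_{j>b}a_j,\qquad (\Phi a)_j=\Big(x_j-x_1,\;F\Big(\sum_ia_ix_i\Big)\Big),\qquad\lambda=A+\delta.$$

The operator $\Phi$ is bounded and monotone on $\Sigma$ and satisfies (1). Moreover,

$$(a-e_b,\Phi a)\ge(a-e_b,\Phi e_b)\ge\delta-\lambda(1-T_b(a)).$$

A monotone map on a finite-dimensional convex body is continuous almost everywhere [10]. We may therefore replace $\Phi a$ by the mean of $(1-\varepsilon)\Phi((1-\varepsilon)a+\varepsilon a')$ over $a'$ uniformly distributed in $\Sigma$. The new operator is continuous. Its quantities $m$ and $c$ are averages of the old ones, so it is monotone and, by concavity of $\omega$, satisfies (1). For small $\varepsilon$ it also satisfies

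$$(a-e_b,\Phi a)\ge\delta/2-\lambda(1-T_b(a)).\tag{5}$$

Fix an integer $k$. For each $k$-element set $D\subset\{1,\dots,N\}$ define the linear functional $z_D=(\lambda/k)\sum_{d\in D}T_d$. A variational inequality with a continuous operator on a compact convex set in finite dimensions has a solution [11]. Hence there is $y_D\in\Sigma$ with

$$z_D(a-y_D)\le(a-y_D,\Phi y_D)\qquad\forall a\in\Sigma.\tag{6}$$

*Step 2.* Colour each set $C=\{d_0<\dots<d_k\}$ by the list of numbers

$$k^{-1}\big\lfloor k\,T_{d_i}(y_{C\setminus\{d_i\}})\big\rfloor,\qquad 0\le i\le k.$$

The number of colours is bounded in terms of $k$. For large $N$, Ramsey's theorem gives a set $H$ of $6k+1$ indices whose $(k+1)$-element subsets all have one colour $(p_0,\dots,p_k)$. Let $R$ consist of the $3k$ elements in even positions of $H$.

Since $T_b$ is nonincreasing in $b$, we have $p_0\ge\dots\ge p_k$. Comparing $b\in R$ with its two neighbours in $H$, we obtain, for $D\subset R$,

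$$p_{\#\{d\in D:\,d\le b\}}\le T_b(y_D)\le p_{\#\{d\in D:\,d<b\}}+1/k.\tag{7}$$

Put $P_k(t)=p_{\lfloor kt\rfloor}$. By Helly's theorem, a subsequence of the $P_k$ converges pointwise to a nonincreasing function $p:[0,1]\to[0,1]$. All limits in $k$ are taken along this subsequence.

Let $g_1,g_2,g_3$ be increasing homeomorphisms of $[0,1]$. Embed the union of the three sets $\{g_r(i/k):1\le i\le k\}$ into $R$, preserving order. Let $D_r$ be the image of the $r$-th set, and write $y_r,z_r$ for $y_{D_r},z_{D_r}$. Riemann sums of monotone functions with values in $[0,1]$ have error at most $1/k$. Thus (7) and dominated convergence give

$$z_{r'}(y_r)\longrightarrow I(g_r^{-1}\circ g_{r'}),\qquad\text{where }I(\varphi)=\lambda\int_0^1p(\varphi(t))\,dt.\tag{8}$$

The function $p$ is not constant on $(0,1)$. Indeed, suppose that it equals $\pi$ there. Fix $t\in(0,1)$, take $D\subset R$, and let $b$ be the $\lfloor kt\rfloor$-th element of $D$. By (5)–(7),

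$$z_D(y_D)-z_D(e_b)\ge\delta/2-\lambda(1-P_k(t)).$$

In the limit, $\lambda\pi-\lambda t\ge\delta/2-\lambda(1-\pi)$. This says that $\lambda(1-t)\ge\delta/2$, which is false for $t$ near 1.

*Step 3.* For an increasing homeomorphism $\varphi$ of $[0,1]$ put

$$J(\varphi)=I(\varphi)-I(\mathrm{id}),\qquad L(\varphi)=2J(\varphi)+J(\varphi^{-2}),$$

where powers of $\varphi$ denote iterates. Take $(g_1,g_2,g_3)=(\varphi^2,\varphi,\mathrm{id})$, with indices modulo 3. By (6),

$$\sum_rz_r(y_{r+1}-y_r)\le c_\Phi(y_1,y_2,y_3),\qquad \sum_rz_r(y_{r-1}-y_r)\le c_\Phi(y_1,y_3,y_2).$$

By (8), the left sides tend to $L(\varphi)$ and $L(\varphi^{-1})$. The right sides add up to $-s_\Phi(y_1,y_2,y_3)$. Hence $L(\varphi)+L(\varphi^{-1})\le0$, and (1) yields

$$L(\varphi)\le\omega\big(-L(\varphi)-L(\varphi^{-1})\big).\tag{9}$$

Choose $0<\alpha<\beta<1$ and a smooth probability density $\chi$, supported close to zero, so that $\tilde p(t)=\int p(t+u)\chi(u)\,du$ is defined near $[\alpha,\beta]$ and

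$$\Delta=\tilde p(\alpha)-\tilde p(\beta)>0.$$

Suppose that $\varphi$ is the identity outside $[\alpha,\beta]$. Apply (9) to its translates $t\mapsto\varphi(t-u)+u$ and average against $\chi$. By concavity, (9) remains true with $J$ replaced by

$$\tilde J(\varphi)=\lambda\int_\alpha^\beta\big(\tilde p(\varphi(t))-\tilde p(t)\big)\,dt$$

and $L$ by the corresponding $\tilde L$.

Divide $[\alpha,\beta]$ into $n$ intervals of equal length $h$. Let $\varphi_\theta$ act on each of them as an affine copy of the map $t\mapsto t^\theta$ of $[0,1]$. Taylor's formula on each interval, followed by summation, gives

$$\tilde J(\varphi_\theta)=\lambda\Delta h\Big(\frac12-\frac1{\theta+1}\Big)+O(h^2).$$

Using $\theta=2,\frac14$ and then $\theta=\frac12,4$, we find

$$\tilde L(\varphi_2)=\frac{\lambda\Delta h}{30}+O(h^2),\qquad \tilde L(\varphi_2^{-1})=-\frac{\lambda\Delta h}{30}+O(h^2).$$

Thus (9) gives constants $C_1,C_2>0$ with $C_1/n\le\omega(C_2/n^2)$ for all large $n$. Since $\omega$ is nondecreasing, this contradicts (2). The assertion about (4) is proved.

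*Step 4.* Fix $\delta>0$ and put $N_\delta=N(\delta/2,A,\omega)$. Let $M_0,\dots,M_l$ be a martingale in $U$ on a finite probability space. Call step $t$ *large* if

$$\mathbb E\Big[m\Big(\frac{M_{t-1}+M_t}2,\,M_{t-1}\Big)\Bigm|\mathcal F_{t-1}\Big]\ge\delta.$$

Let $\tau_b$ be the time of the $b$-th large step, with $\tau_b=\infty$ if there is none. Both $\tau_b$ and $\tau_b-1$ are stopping times. Put

$$Z_b=\tfrac12\big(M_{(\tau_b-1)\wedge l}+M_{\tau_b\wedge l}\big).$$

Let $j>b$. On $\{\tau_b=\infty\}$ we have $Z_j=Z_b$. On $\{\tau_b=t\}$ we have $\mathbb E[Z_j\mid\mathcal F_t]=M_t$, and the vector $M_t-Z_b=Z_b-M_{t-1}$ has mean zero given $\mathcal F_{t-1}$. Consequently,

$$\mathbb E(Z_j-Z_b,FZ_b)=\mathbb E\big[m(Z_b,M_{\tau_b-1});\ \tau_b<\infty\big]\ge\delta\,\mathbb P(\tau_b<\infty).$$

The operator $Z\mapsto FZ$ on random vectors in $U$, with the pairing $\mathbb E(\cdot,\cdot)$, satisfies the hypotheses of the theorem with the same $A$ and $\omega$. The assertion about (4) therefore gives $\mathbb P(\tau_{N_\delta}<\infty)<1/2$. Restarting the martingale after every $N_\delta$ large steps, we get $\mathbb P(\tau_{iN_\delta}<\infty)\le2^{-i}$. So the expected number of large steps is at most $2N_\delta$.

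Let $G_\delta(x)$ be the supremum of this expectation over all martingales in $U$ starting at $x$. Concatenating martingales shows that $G_\delta(x)\ge\mathbb EG_\delta(X)$ whenever $X$ has mean $x$. If the premise of (3) holds, then even $G_\delta(x)\ge\mathbb EG_\delta(X)+1$. Hence

$$f=\sum_{i\ge1}2^{-i}\Big(1-\frac{G_{1/i}}{2N_{1/i}}\Big)$$

has the required properties. ∎

**2.** A monotone operator is *strictly monotone* if $m(x,y)>0$ for $x\ne y$. It is *uniformly monotone* if

$$\inf\{m(x,y):\|x-y\|\ge\varepsilon\}>0\qquad\text{for every }\varepsilon>0.$$

It is *locally uniformly monotone* if this holds for each fixed $x$, with the infimum taken over $y$.

**Theorem 2.** *Let $F$ be a monotone operator on a nonempty open convex subset of $E$, and let (1), (2) hold.*

*a) If $F$ is uniformly monotone, then $E$ has an equivalent uniformly convex norm.*

*b) If $F$ is strictly monotone, then $E$ has an equivalent strictly convex norm.*

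*c) If $F$ is locally uniformly monotone, then $E$ has an equivalent locally uniformly convex norm.*

The theorem of Kachurovskii and the result quoted from [2] are contained in the case $\omega=0$ of a). Each assertion also has a converse: a selection of the duality map of such a norm has the corresponding monotonicity property on the unit ball, and satisfies (1) with $\omega=0$.

**Proof.** A monotone operator is locally bounded at interior points of its domain [12]. Passing to $x\mapsto rF(x_0+rx)$, we may assume that $F$ is defined and bounded on the closed unit ball $B$. Take $f$ from Theorem 1 with $U=B$, and put

$$g(x)=f(x)+f(-x)-2f(0)+\|x\|,\qquad D=\{x\in B:g(x)\le\tfrac12\}.$$

The functional $g$ is even, convex and bounded, so it is Lipschitz on $\frac34B$. Also $g(0)=0$ and $g(x)\ge\|x\|$. Thus $D\subset\frac12B$ is the closed unit ball of an equivalent norm $|\cdot|$; this use of a level set follows [1]. If $x\in D$, then $D$ contains a ball about $x$ of radius proportional to $\frac12-g(x)$. Therefore $g(x_n)\to\frac12$ whenever $x_n\in D$ and $|x_n|\to1$.

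Let $X_n$ be random vectors in $B$ whose distance from $D$ tends to zero uniformly. Suppose that their means $x_n$ lie in $D$ and $|x_n|\to1$. Since $g-f$ is convex,

$$0\le\mathbb Ef(X_n)-f(x_n)\le\mathbb Eg(X_n)-g(x_n)\to0.$$

By (3),

$$\mathbb E\,m\Big(\frac{X_n+x_n}2,\,x_n\Big)\to0.\tag{10}$$

Suppose that $x_n\pm d_n\in D$ and $|x_n|\to1$. Let $X_n$ take these two values with equal probabilities. Then (10) gives $m(x_n+d_n/2,x_n)\to0$. In case a) this forces $d_n\to0$, so the new norm is uniformly convex. In case b) the same argument with constant sequences shows that it is strictly convex.

For c) we use Troyanski's theorem [13]: a Banach space in which every point of the unit sphere is a denting point of the unit ball has an equivalent locally uniformly convex norm. Suppose that $|x|=1$ and $x$ is not a denting point of $D$. This means that there are $\varepsilon>0$ and random vectors $Y_n$ in $D$ with $\|Y_n-x\|\ge\varepsilon$ and $\mathbb EY_n\to x$. For large $n$, the vectors $X_n=Y_n-\mathbb EY_n+x$ lie in $B$, have mean $x$, and stay at distance at least $\varepsilon/2$ from $x$. Now (10) contradicts local uniform monotonicity at $x$. ∎

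**3.** We now show that (2) is the exact condition on $\omega$.

**Theorem 3.** *Suppose that (2) fails. Then:*

*a) there is a nonreflexive Banach space with a bounded uniformly monotone operator on an open ball that satisfies (1);*

*b) there is a Banach space that has no equivalent strictly convex norm, but has a bounded locally uniformly monotone operator on an open ball that satisfies (1).*

*Thus Theorem 1 and all three parts of Theorem 2 are false for this $\omega$.*

The norm used for a) is a variant of the interpolation norms of Pisier and Xu [14]. The space in b) and the obstruction to renorming it are modelled on the work of Haydon, Jayne, Namioka and Rogers [15]. The differential equation below is Dahl's friction law [16], with an independent clock.

**Proof.** It suffices to construct bounded monotone operators $F_i$ on one ball such that $c_{F_i}\le C_i\sqrt{s_{F_i}}$ and the $m_{F_i}$ together give the required lower bounds. Indeed, for sufficiently small $\varepsilon_i>0$ the operator $F=\sum\varepsilon_iF_i$ is bounded, and

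$$m_F\ge\varepsilon_im_{F_i},\qquad s_F\le1,\qquad c_F\le\Big(\sum\varepsilon_iC_i^2\Big)^{1/2}\sqrt{s_F}.$$

Since $\omega(t)/\sqrt t$ is bounded away from zero on $(0,1]$, we can arrange (1).

*Step 1.* Let $V_N$ be the space of continuous functions on $[0,N]$ that vanish at 0 and are affine between consecutive integers. Let $K$ be the convex set of pairs $a=(u,\tau)\in V_N^2$ with $|u|\le1$ and $|u'|\le\tau'$. Put $\ell(a)=\tau(N)$.

Fix $0<\eta\le1$. For $a\in K$ solve

$$\xi'=u'-\eta\,\xi\,\tau',\qquad\xi(0)=0.$$

The function $g=u-\xi$ satisfies $g'=\eta(u-g)\tau'$ and $g(0)=0$, so $|g|\le1$. Hence $|\xi|\le2$, $|g'|\le2\eta\tau'$ and $|\xi'|\le3\tau'$. Define a continuous operator $\Psi$ on $K$ by

$$(b,\Psi a)=\int_0^N\xi\,dv-\frac\eta2\int_0^N\xi^2\,d\sigma,\qquad b=(v,\sigma)\in V_N^2.$$

For $b\in K$ we have $|(b,\Psi a)|\le4\ell(b)$.

Let $\zeta$ be the solution corresponding to $b\in K$. Put $e=\xi-\zeta$ and $W(a)=\frac\eta2\int\xi^2d\tau$. Substituting $d(u-v)=de+\eta(\xi\,d\tau-\zeta\,d\sigma)$ gives

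$$(b-a,\Psi a)=W(b)-W(a)-\int\xi\,de-\frac\eta2\int e^2d\sigma.$$

Adding the same identity with $a$ and $b$ interchanged, we get

$$m_\Psi(a,b)=\frac12e(N)^2+\frac\eta2\int e^2(d\tau+d\sigma).\tag{11}$$

Integration by parts gives $|\int\xi\,de|\le|\xi(N)e(N)|+3\int|e|\,d\tau$, and $\xi(N)^2\le6\ell(a)$. By (11) and the Cauchy–Schwarz inequality,

$$(b-a,\Psi a)\le W(b)-W(a)+8\sqrt{\ell(a)\,m_\Psi(a,b)/\eta}.\tag{12}$$

The terms containing $W$ cancel when (12) is summed around a triangle.

Let $w$ be the truncation of $e$ to $[-\eta,\eta]$, and write $u-v=w+w^*$. Put $\Lambda=\ell(a)+\ell(b)$. The variation of $u-v-e$ is at most $2\eta\Lambda$, and that of $e-w$ is at most $3\int_{|e|>\eta}(d\tau+d\sigma)$. Therefore

$$\begin{gathered}|w|\le\eta,\qquad\operatorname{Var}w\le3\Lambda,\\ |w^*|\le3,\qquad\operatorname{Var}w^*\le2\eta\Lambda+6\eta^{-3}m_\Psi(a,b).\end{gathered}\tag{13}$$

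Interpolating at the integers, we may take $w,w^*\in V_N$.

*Step 2.* We next transfer operators along linear maps. Let $\Theta$ be a continuous monotone operator on a polytope $\mathcal C$, and let $Q$ be linear. For $x\in Q\mathcal C$ choose a solution $a_x$ of the variational inequality for $\Theta$ on $\mathcal C\cap Q^{-1}x$. The normal cone of this polyhedral intersection is the sum of the normal cone of $\mathcal C$ and the range of $Q^*$. So there is a functional $\Gamma x$ with

$$(Qa-x,\Gamma x)\le(a-a_x,\Theta a_x)\qquad\forall a\in\mathcal C.\tag{14}$$

Adding such inequalities gives

$$m_\Gamma(x,y)\ge m_\Theta(a_x,a_y),\qquad c_\Gamma(x,y,z)\le c_\Theta(a_x,a_y,a_z).\tag{15}$$

*Step 3. Proof of a).* Let $\mathcal C_J$ be the polytope of families $a_j=(u_j,\tau_j)\in K$, $0\le j\le J$, with $\sum4^{-j}\ell(a_j)\le1$. Put $Qa=\sum2^{-j}u_j$. Give $V_N$ the norm whose unit ball is the closure of the increasing union $\bigcup_JQ\mathcal C_J$. Then

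$$\tfrac12\|x\|_\infty\le\|x\|\le\operatorname{Var}x.\tag{16}$$

Since $V_N$ is finite-dimensional, we can fix $J$ so that $Q\mathcal C_J$ contains the ball of radius $1/2$.

For $i\ge1$ take $\eta=4^{-i}$, and apply Step 2 to $\Theta a=(4^{-j}\Psi a_j)_j$. The right side of (14) is at most 8, so $\|\Gamma x\|\le32$ for $\|x\|\le1/4$. From (12), (15) and the Cauchy–Schwarz inequality we get $c_\Gamma\le14\cdot2^i\sqrt{s_\Gamma}$.

Suppose that $m_\Gamma(x,y)\le\eta^4$. By (13) and (15), we have $x-y=\sum2^{-j}(w_j+w_j^*)$, where

$$|w_j|\le\eta,\quad|w_j^*|\le3,\quad\sum4^{-j}\operatorname{Var}w_j\le6,\quad\sum4^{-j}\operatorname{Var}w_j^*\le10\eta.$$

Rewrite this as

$$x-y=6\cdot2^{-i}\sum_j2^{-(j+i)}\frac{4^iw_j}6+10\cdot2^{-i}\sum_{j\ge i}2^{-(j-i)}\frac{w_j^*}{10}+\sum_{j<i}2^{-j}w_j^*.$$

The first two sums lie in the unit ball by its definition. The third has variation at most $10\cdot2^{-i}$. Hence

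$$m_\Gamma(x,y)\le4^{-4i}\quad\Longrightarrow\quad\|x-y\|\le26\cdot2^{-i}.\tag{17}$$

None of these constants depends on $N$. Let $E$ be the ultraproduct of the $V_N$ along a free ultrafilter. For each $x\in E$ with $\|x\|<1/4$, fix a representative $(x_N)$ with $\|x_N\|\le1/4$, and define

$$(y,F_ix)=\lim_N\,(y_N,\Gamma x_N).$$

The operators $F_i$ are bounded and monotone. They inherit the circulation estimate, and also (17) with a strict inequality in the premise. So $\sum\varepsilon_iF_i$ is uniformly monotone.

By (16), the elements of $E$ given at the integers by $\mathbf 1_{[k,\infty)}$, $k\ge1$, form a bounded sequence. So do the functionals of evaluation at the integers $j\ge1$. The two iterated limits of their pairings are 0 and 1. Hence $E$ is not reflexive.

*Step 4. Proof of b).* Order $T=\{0,1\}^{\omega_1}$ lexicographically, where $\omega_1$ is the first uncountable ordinal. Let $E$ be the closure, in the supremum norm, of the functions of bounded variation on $T$. For $\|x\|<1/2$, let $d_i(x)$ be the distance from $x$ to the set of functions of norm at most 1 and variation at most $i-1$. Then $d_i(x)\to0$.

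Fix $i\ge1$ and a finite set $S=\{t_1<\dots<t_N\}\subset T$. Identify $x|_S$ with the element of $V_N$ whose value at $j$ is $x(t_j)$, and now give $V_N$ the supremum norm. Apply Step 2 with $\eta=i^{-2}$ and

$$\mathcal C=\{(a,h,\rho):\ a=(u,\tau)\in K,\ \ell(a)\le i,\ h\in V_N,\ |h|\le\rho\le1\},$$
$$Q(a,h,\rho)=u+h,\qquad\Theta(a,h,\rho)=(\Psi a,\,0,\,i^3\rho).$$

The set $Q\mathcal C$ contains the unit ball. Thus (14) bounds $\Gamma$ by $2(8i+i^3)$ on the ball of radius $1/2$. The last component of $\Theta$ has nonpositive circulation, so (12) and (15) give $c_\Gamma\le C_i\sqrt{s_\Gamma}$ with $C_i$ independent of $S$.

Let $\rho_x$ be the last coordinate of the point chosen over $x|_S$. For each $\rho\in(d_i(x),1]$, some point of $\mathcal C$ over $x|_S$ has last coordinate $\rho$. Testing (14) with it gives

$$0\le8i+i^3\rho_x(\rho-\rho_x),$$

whence $\rho_x\le d_i(x)+3/i$. Let also $\|y\|<1/2$, and put $\mu=m_\Gamma(x|_S,y|_S)$. By (15), $\rho_y\le\rho_x+\sqrt\mu$. By (13), the two components $u$ differ by at most $5/i+6i^6\mu$. Therefore

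$$\max_S|x-y|\le2d_i(x)+11/i+6i^6\mu+\sqrt\mu.\tag{18}$$

Regard $\Gamma(x|_S)$ as a functional on $E$. Let $F_ix$ be its weak* limit along an ultrafilter refining the inclusion filter on the finite sets $S$. All the estimates pass to the limit. Given $x$ and $\varepsilon>0$, choose $i$ with $2d_i(x)+11/i<\varepsilon/2$. Then (18) bounds $m_{F_i}(x,y)$ away from zero for $\|x-y\|\ge\varepsilon$. So $\sum\varepsilon_iF_i$ is locally uniformly monotone.

It remains to show that no equivalent norm $|\cdot|$ on $E$ is strictly convex. For a binary word $\gamma$ of countable ordinal length, let $[\gamma]\subset T$ be the interval of its extensions. Let $\mathcal M_\gamma$ be the closed convex set of nondecreasing functions $T\to[0,1]$ that equal 0 below $[\gamma]$ and 1 above it. Put

$$\nu(\gamma)=\inf\{|x|:x\in\mathcal M_\gamma\}.$$

This quantity is bounded and does not decrease when $\gamma$ is extended. Choose successive extensions $\gamma_n$ with $\nu(\gamma_{n+1})$ within $1/n$ of the supremum of $\nu$ over the extensions of $\gamma_n$. If $\gamma$ is their union, then $\nu$ has a constant value $\nu_0$ on $\gamma$ and all its extensions.

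The infimum is attained for each such extension $\gamma'$. To see this, choose for every $\sigma\in\{0,1\}^n$ an element of $\mathcal M_{\gamma'\sigma}$ of norm at most $\nu_0+1/n$, and let $y_n$ be the average of these $2^n$ elements. Then $y_n\in\mathcal M_{\gamma'}$, and $\|y_n-y_{n'}\|_\infty\le2^{-n}$ for $n'\ge n$. The limit of the $y_n$ is a minimizer.

Minimizers in $\mathcal M_{\gamma00}$ and $\mathcal M_{\gamma1}$ differ on $[\gamma01]$. Both have norm $\nu_0$. Their midpoint lies in $\mathcal M_\gamma$, so its norm is at least $\nu_0$. Hence the norm is not strictly convex. ∎

We end with a further class of operators covered by Theorem 2. Suppose that a monotone operator satisfies

$$\sum_{i,j=1}^nb_{ij}(x_i,Fx_j)\ge0\qquad\forall x_1,\dots,x_n\in U$$

for a single *nonsymmetric* matrix $(b_{ij})$ with zero row and column sums. Choose $i,j$ with $b_{ij}\ne b_{ji}$. Set $x_i=x$ and $x_j=y$, and set all the other points equal to $z$. The $3\times3$ matrices with zero row and column sums form a four-dimensional space, spanned by the matrices of $c$ and of the three quantities $m$. In the resulting inequality the coefficient of $c$ is nonzero. Reversing the triangle if necessary, we obtain (1) with a linear $\omega$. Any one such inequality can therefore replace the gradient hypothesis in Kachurovskii's theorem.

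## CITED LITERATURE

1. R. I. Kachurovskii, *Three theorems on nonlinear equations with monotone operators*, Dokl. Akad. Nauk SSSR (1968).
2. J. Borwein, A. J. Guirao, P. Hájek, J. Vanderwerff, Proc. Amer. Math. Soc., 137, 1081 (2009).
3. G. Grelier, M. Raja, *On uniformly convex functions*, arXiv:2102.03086 (2021).
4. H. Brezis, F. E. Browder, Adv. Math., 18, 115 (1975).
5. A. Brunel, L. Sucheston, Trans. Amer. Math. Soc., 204, 79 (1975).
6. N. Alon, R. Livni, M. Malliaris, S. Moran, *Private PAC learning implies finite Littlestone dimension*, Proc. STOC (2019).
7. OpenAI, *Nontrivial Markov type forces superreflexivity*, preprint, github.com/openai/math (2026).
8. P. Enflo, Israel J. Math., 13, 281 (1972).
9. G. Pisier, Israel J. Math., 20, 326 (1975).
10. G. Alberti, L. Ambrosio, Math. Z., 230, 259 (1999).
11. P. Hartman, G. Stampacchia, Acta Math., 115, 271 (1966).
12. R. T. Rockafellar, Michigan Math. J., 16, 397 (1969).
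13. S. Troyanski, Math. Ann., 271, 305 (1985).
14. G. Pisier, Q. Xu, Probab. Theory Related Fields, 74, 497 (1987).
15. R. Haydon, J. E. Jayne, I. Namioka, C. A. Rogers, J. Funct. Anal., 178, 23 (2000).
16. P. R. Dahl, *A Solid Friction Model*, Aerospace Corporation report, 1968.
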